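# Testing Preferential Domains with Quadratically Many Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

How many pairwise comparisons are needed to tell whether a profile over $m$ alternatives enters a preferential domain after deleting an $\varepsilon$ fraction of its preferences, or only after deleting an $\varepsilon'=\varepsilon+\Delta$ fraction? For a fixed gap and error probability, Dey, Nath and Shakya (2019) proved the upper bounds $O(2^m m^2\log^2 m)$ for the single peaked domain and $O(m^4\log^2 m)$ for the single crossing domain. We show that the true exponent of $m$ is two in both cases.

For the single peaked domain, $O(\varepsilon'\Delta^{-2}m(m+\log\frac1\delta))$ comparisons suffice for error probability $\delta$. This is optimal up to an absolute constant whenever $\varepsilon\le 4/5$ and $\Delta\le\varepsilon/100$. The upper bound is a special case of a theorem for arbitrary domains. For the single crossing domain, $O(m^2\log\log m)$ comparisons suffice for all fixed thresholds, and $\Omega(m^2/\log m)$ are necessary for some.

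## 1 Introduction

Many difficulties of preference aggregation disappear when the electorate is single peaked or single crossing. Real electorates contain outliers, so a planner wants to know what fraction of the agents fits such a structure. The planner typically learns this through a poll, which draws random agents and asks them to compare pairs of alternatives.

Dey, Nath and Shakya [9] formalized this task. Their most general problem makes no distributional assumption: the input needs either at most $\varepsilon n$ or at least $\varepsilon' n$ deletions to enter the domain. Their tester [9, Theorem 3.8 and Corollary 3.9] elicits every sampled preference in full. Its cost is proportional to the number of distinct preferences that a profile in the domain can contain. They give no lower bound for this problem with preferences as outliers, and we know of no later improvement.

Standard tools already reduce their bounds. Uniform convergence (Section 2.3) followed by sorting gives $O(m^2\log m)$ comparisons for the single peaked domain and $O(m^3\log m)$ for the single crossing domain. We go below both, and we prove that little or nothing more can be saved.

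| Domain | Bound in [9] | Our upper bound | Our lower bound |
|---|---|---|---|
| Single peaked | $O(2^m m^2\log^2 m)$ | $O(m^2)$ [Corollary 3.4] | $\Omega(m^2)$ [Theorem 3.6] |
| Single crossing | $O(m^4\log^2 m)$ | $O(m^2\log\log m)$ [Theorem 3.8] | $\Omega(m^2/\log m)$ [Theorem 3.9] |

*Table 1: Number of comparisons for fixed $\varepsilon,\varepsilon',\delta$. The upper bounds hold for all thresholds. The lower bounds hold for the thresholds specified in the theorems.*

### 1.1 Our Contribution

(i) We give a tester for every domain that strengthens Theorem 3.8 of [9]. For the single peaked domain it uses $O(\varepsilon'\Delta^{-2}m(m+\log\frac1\delta))$ comparisons. It rests on an elicitation procedure that does not know the axis, yet reads almost all inliers at linear cost, however the outliers behave.

(ii) We prove a lower bound that matches (i) simultaneously in $m,\varepsilon,\Delta$ and $\delta$, for $\varepsilon\le4/5$ and $\Delta\le\varepsilon/100$. It holds for adaptive testers that may return to earlier agents.

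(iii) For the single crossing domain and a fixed gap, we give a tester that samples $O(m^2)$ agents and sorts only polylogarithmically many of them. It is optimal up to a factor $O(\log m\log\log m)$.

We also note a faster test against random profiles (Proposition 3.10). All our bounds count comparisons. We do not optimize running time.

### 1.2 Related Work

Erdélyi et al. [11] and Bredereck et al. [4] study the complexity of computing deletion distances from a fully known profile. Elkind and Lackner [10] give approximation algorithms. Conitzer [7] and Dey and Misra [8] study elicitation by comparisons in the single peaked and single crossing domains, respectively.

We use several ideas from elsewhere. Lemma 3.1 is a truncated form of Fredman's weighted insertion [12]; see also Moran and Yehudayoff [16]. We combine it with multiplicative weights [15]. Self-improving sorters [1] pursue a similar goal for product distributions.

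Our single peaked lower bound uses the locally independent parity constraints of Bogdanov et al. [3] and a forbidden configuration of Ballester and Haeringer [2]. Its step from noisy to exact queries is a direct instance of a phenomenon established by Chakraborty et al. [6].

Lemma 3.7 adapts the splitting and boosting method of Saks and Seshadhri [17] from increasing subsequences to arbitrary partial orders. We build its input lazily, as in deferred data structuring [13]. Our single crossing lower bound is a reduction from tolerant uniformity testing [5, 18].

## 2 Preliminaries and Problem Formulation

Let $\mathcal L$ be the set of linear orders, called preferences, over $m\ge3$ alternatives. A profile is a tuple of $n$ preferences, and we identify it with its empirical distribution. A domain $\mathcal D$ is a nonempty family of nonempty subsets of $\mathcal L$. For a distribution $\mu$ on $\mathcal L$, put
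$$\operatorname{dist}(\mu)=1-\max_{B\in\mathcal D}\mu(B).$$
For a profile, this is the least fraction of preferences that must be deleted. We write $\log$ for $\log_2$.

The *single peaked* domain has one set for each ordering of the alternatives, called an axis. The set consists of the preferences all of whose top segments are intervals of the axis.

A set is *single crossing* if it can be listed so that every pair of alternatives changes its order at most once. Let $\operatorname{Inv}_\rho(\sigma)$ be the set of pairs on which $\rho$ and $\sigma$ disagree. Preferences whose sets $\operatorname{Inv}_\rho$ are nested are single crossing. Conversely, in a single crossing list these sets are nested from any member $\rho$ onward.

> **Problem 1** ($(\varepsilon,\varepsilon',\delta,\mathcal D)$-Test). Let $0\le\varepsilon<\varepsilon'\le1$ and $0<\delta\le1/3$. Given a profile $\mathcal P$, output 1 if $\operatorname{dist}(\mathcal P)\le\varepsilon$ and 0 if $\operatorname{dist}(\mathcal P)\ge\varepsilon'$, with error probability at most $\delta$.

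This is the Arbitrary Outliers vs Arbitrary Profile Test of [9] with only preferences as outliers. Throughout, $\Delta=\varepsilon'-\varepsilon$ and $p=1-\varepsilon$.

### 2.1 Size Parameters of a Domain

Define
$$K=\max_{B\in\mathcal D}|B|,\qquad K^*=\max_{\sigma\in\mathcal L}|\{B\in\mathcal D:\sigma\in B\}|,\qquad g=m+\log K+\log K^*.$$
In the notation of [9], $K=\mathrm{con}_{\mathcal D}(m)\,m!$. We have $|\mathcal D|\le m!\,K^*$ and $K^*\le(m!)^K$.

An axis admits $2^{m-1}$ single peaked preferences, and a preference is single peaked on $2^{m-1}$ axes. So $g\le3m$ for the single peaked domain. For the single crossing domain, $K=\binom m2+1$.

### 2.2 Sampling Model and Sample Complexity

As in [9], an oracle returns uniformly random agents with replacement, and a returned agent may be asked any number of comparisons. The *sample complexity* is the worst-case total number of comparisons. Only the single crossing tester goes back to agents drawn earlier. The lower bounds permit this, and they hold for all sufficiently large $n$ in terms of the other parameters.

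### 2.3 Standard Bounds

We use the Hoeffding and Pinsker inequalities, and the following facts.

**Bernstein's inequality.** Let $Z\sim\mathrm{Bin}(\ell,q)$ with $q(1-q)\le v$, and let $0<t\le v$. Then
$$\Pr[Z/\ell\ge q+t/2],\ \ \Pr[Z/\ell\le q-t/2]\ \le\ \exp(-\ell t^2/(10v)).\tag{1}$$

**Uniform convergence** [14]. For a family of VC dimension $d$, a sample of size $O((d+\log\frac1\delta)/\eta^2)$ estimates the probabilities of all its sets within $\eta$, with probability at least $1-\delta$. A domain has $d\le\min\{K,1+\log K^*\}$.

**Bretagnolle–Huber inequality.** The two error probabilities of any test between distributions $\nu$ and $\nu'$ sum to at least $\frac12e^{-\mathrm{KL}(\nu\|\nu')}$.

**Covering.** A finite family of intervals has a subfamily with the same union that covers no point more than twice. Any minimal subfamily with that union will do.

## 3 Results

We treat the single peaked domain first, through a tester that works for every domain. We then prove it optimal and turn to the single crossing domain.

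### 3.1 A Tester for Arbitrary Domains

**Lemma 3.1.** *Let $P:\mathcal L\to\mathbb R_{\ge0}$ and let $b$ be a positive integer. With at most $2(m+b)$ comparisons to an agent, we can either determine its preference or ensure that the preferences consistent with its answers have total weight at most $2^{-b}P(\mathcal L)$.*

*Proof.* Insert the alternatives one at a time into a sorted list. In each round, give every slot the weight of the consistent preferences that put the current alternative there. Choose a slot such that the slots on each side of it carry at most half of the total. Compare the current alternative with the at most two neighbours of that slot. Either the alternative is inserted or the consistent weight is at least halved. If the list is incomplete after $m+b$ rounds, at least $b$ halvings have occurred. ∎

When this procedure fails to determine a preference, we say that the agent is *missed*. A miss is informative, because the sets of the domain that could contain the agent have little weight. The next lemma uses this to make misses rare in all sets at once.

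**Lemma 3.2.** *Let $0<\alpha\le1$. There is a deterministic procedure that processes any sequence of $\ell$ agents and asks each $O(\min\{g+\log\frac1\alpha,\ m\log m\})$ comparisons. For every $B\in\mathcal D$, it determines the preferences of all but at most $\log m+\alpha\ell$ of the agents whose preferences lie in $B$.*

*Proof.* If the second term of the minimum is smaller, sort every agent.

Otherwise keep a weight $w(B)$ for each $B\in\mathcal D$, initially 1, and let $W$ be the current total. Apply Lemma 3.1 to each agent with
$$P(\sigma)=\sum_{B\ni\sigma}w(B),\qquad b=\lceil2g+\log(2/\alpha)\rceil.$$
After a miss, multiply by $2^g$ the weight of every set that contains a preference consistent with the answers.

Since $P(\mathcal L)\le KW$, the multiplied sets had total weight at most $2^{-b}KW\le2^{-g}\alpha W/2$. So each agent increases $W$ by a factor of at most $1+\alpha/2\le2^\alpha$. If $j$ agents with preferences in $B$ are missed, then at the end
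$$2^{gj}\le w(B)\le m!\,K^*\,2^{\alpha\ell}.$$
As $\log(m!\,K^*)\le g\log m$, we get $j\le\log m+\alpha\ell$. ∎

The tester uses Lemma 3.2 to shortlist sets of the domain and then measures them on fresh agents. Let $v=\min\{\varepsilon',p\}$.

> **Algorithm 1**
> 1. Draw $\ell_1=\lceil\frac{10}p(\log m+\ln\frac2\delta)\rceil$ agents and apply Lemma 3.2 with $\alpha=p/8$.
> 2. Let $\mathcal S$ consist of the sets $B\in\mathcal D$ that contain at least $p\ell_1/4$ of the determined preferences, counted with multiplicity. If $\mathcal S$ is empty, output 0. Otherwise let $G$ be the union of these sets.
> 3. Draw $\ell_2=\lceil\frac{10v}{\Delta^2}\ln\frac{8K^*}{p\delta}\rceil$ new agents. Apply Lemma 3.1 to each, with $P$ the indicator of $G$ and $b=\lfloor\log|G|\rfloor+1$.
> 4. Output 1 if some $B\in\mathcal S$ contains at least $(p-\Delta/2)\ell_2$ of the preferences determined in step 3. Otherwise output 0.

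**Theorem 3.3.** *For every domain, Algorithm 1 solves Problem 1 with sample complexity*
$$O\Big(\frac{\varepsilon'}{\Delta^2}\,\min\{g,\ m\log m\}\,\Big(g+\log\frac1\delta\Big)\Big).$$

*Proof.* Each preference lies in at most $K^*$ sets, so $|\mathcal S|\le4K^*/p$ and $|G|\le4KK^*/p$. Since $2^{-b}|G|<1$, step 3 determines every preference that lies in $G$. The counts in step 4 are therefore exact. Note also that $\Delta$, $\varepsilon(1-\varepsilon)$ and $\varepsilon'(1-\varepsilon')$ are all at most $v$.

**Case I: $\operatorname{dist}(\mathcal P)\le\varepsilon$.** Fix $B$ of mass at least $p$. Apply (1) with all three parameters equal to $p$. Except with probability $\delta/2$, at least $p\ell_1/2$ agents of step 1 lie in $B$. At most $\log m+p\ell_1/8\le p\ell_1/4$ of them are missed, so $B\in\mathcal S$. By (1) again, $B$ fails step 4 with probability at most $\delta/2$.

**Case II: $\operatorname{dist}(\mathcal P)\ge\varepsilon'$.** Every $B\in\mathcal S$ has mass at most $p-\Delta$. By (1), it passes step 4 with probability at most $p\delta/(8K^*)$. A union bound over $\mathcal S$ gives error at most $\delta/2$.

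For the cost, let $u=\log(2/p)$. Each agent answers $O(u\min\{g,m\log m\})$ comparisons. Since $1/p\le v/\Delta^2$, the number of agents is $O(uv\Delta^{-2}(g+\log\frac1\delta))$. Finally, $\varepsilon'+p>1$ gives $v\le2\varepsilon'p$, and so $vu^2=O(\varepsilon')$. ∎

**Corollary 3.4.** *For the single peaked domain, Problem 1 has sample complexity $O\big(\frac{\varepsilon'}{\Delta^2}\,m\,(m+\log\frac1\delta)\big)$.*

The general bound printed in [9] is $O(\Delta^{-2}(Km^2\log^2m+\log\frac1\delta))$. Its last term omits the factor $m\log m$ that their algorithm pays to read a preference. Theorem 3.6 below shows that a factor $m$ is unavoidable there. With the factor restored, their bound follows from Theorem 3.3 and the crude estimate $g=O(Km\log m)$.

### 3.2 A Matching Lower Bound for the Single Peaked Domain

We hide noisy parity constraints in the agents. Finding one costs $\Omega(m)$ comparisons, and $\Omega(m)$ different constraints must be learned. The following construction is essentially that of [3]. We include the short proof.

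**Lemma 3.5.** *Let $\zeta=400^{-2}$. For every $d$ there is a list of $N=24d$ triples of $3d$ variables with two properties. Each variable lies in exactly 24 triples. For uniform $x\in\{\pm1\}^{3d}$, any $\zeta d$ or fewer of the products $\chi_e(x)=\prod_{i\in e}x_i$ are independent and uniform.*

*Proof.* Split the variables into three groups of size $d$. Choose independent, uniformly random 24-to-1 maps from $[N]$ to the three groups. The three images of an index form its triple.

The second property fails only if some $s$ triples, with $s$ even and $2\le s\le\zeta d$, cover every variable an even number of times. In each group, the $s$ indices can then be matched into pairs with equal images. There are at most $s^{s/2}$ matchings, and each has this property with probability at most $(24/(N-s))^{s/2}\le(2/d)^{s/2}$. The failure probability is thus at most
$$\sum_{2\le s\le\zeta d}\binom Ns\Big(\frac{2s}d\Big)^{3s/2}\le\sum_{2\le s\le\zeta d}\big(200\sqrt{s/d}\big)^s\le\frac12.\qquad∎$$

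**Theorem 3.6.** *Let $m$ exceed an absolute constant, let $0<\varepsilon\le4/5$, and let $\Delta\le\varepsilon/100$. Every tester for the single peaked domain has sample complexity*
$$\Omega\Big(\frac{\varepsilon}{\Delta^2}\,m\,\Big(m+\log\frac1\delta\Big)\Big).$$

*Proof.* Let $d=\lfloor(m-1)/9\rfloor$ and take the triples of Lemma 3.5.

**Encoding.** Use an alternative $o$ and a block $\{a_i,b_i,c_i\}$ for each variable $i$. For $z\in\{+1,-1,*\}^{3d}$, the preference $\sigma_z$ ranks $o$ first, then the blocks in order, and then any leftover alternatives in a fixed order. It ranks block $i$ as
$$a_ib_ic_i\ \text{ if }z_i=+1,\qquad c_ib_ia_i\ \text{ if }z_i=-1,\qquad b_ia_ic_i\ \text{ if }z_i=*.$$
A preference with top $o$ is single peaked on an axis exactly when it decreases away from $o$ on both sides. This has two consequences.

- No axis admits both a preference with $z_i=+1$ and one with $z_i=-1$. Indeed, two members of block $i$ lie on the same side of $o$, and the two preferences rank them oppositely.
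- For each $x\in\{\pm1\}^{3d}$, one axis admits all $\sigma_z$ with $z_i\in\{x_i,*\}$ for every $i$. Put $b_i$ on the left of $o$ if $x_i=+1$, put $c_i$ on the left if $x_i=-1$, and put everything else on the right. All these preferences then agree within each side.

**Hard distributions.** Set $\pi=(8\varepsilon+40\Delta)/7$ and $\theta=48\Delta/\pi$. Then $\varepsilon\le\pi<1$ and $\theta\le1/2$. Let $\nu_{\pm1}$ be the distribution on $\{\pm1\}^3$ that gives $s$ probability $(1\pm\theta s_1s_2s_3)/8$. In either direction, the KL divergence between $\nu_{+1}$ and $\nu_{-1}$ is $\theta\ln\frac{1+\theta}{1-\theta}\le4\theta^2$.

For $y\in\{\pm1\}^N$, define $\mu_y$ as follows. With probability $1-\pi$, the agent has $z=(*,\dots,*)$. Otherwise the agent is *active*: it picks a uniform triple $e$, draws $z$ on $e$ from $\nu_{y_e}$, and has $*$ elsewhere. Put $\operatorname{val}(y)=\max_x\frac1N\sum_ey_e\chi_e(x)$. The two consequences above give
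$$\operatorname{dist}(\mu_y)=\frac\pi8\big(7-\theta\operatorname{val}(y)\big)=\varepsilon+5\Delta-6\Delta\operatorname{val}(y).$$
This equals $\varepsilon-\Delta$ if $\operatorname{val}(y)=1$. It is at least $\varepsilon'+\Delta$ if $\operatorname{val}(y)\le1/2$.

Draw the $n$ preferences independently from $\mu_y$. For large $n$, the profile's distance is within $\Delta$ of $\operatorname{dist}(\mu_y)$, except with probability $\delta/10$. So a tester with sample complexity $Q$, stopped after $Q$ comparisons on every input, separates $\operatorname{val}(y)=1$ from $\operatorname{val}(y)\le1/2$ with error at most $1.1\delta$.

**Few active agents are found.** Only comparisons inside a block have answers that are not known in advance. We give the tester extra information. A comparison inside block $i$, called a *probe*, reveals whether $z_i=*$. If $z_i\ne*$, the agent is *exposed*, meaning that its triple and signs are revealed. An agent is also exposed after $\lfloor d/2\rfloor$ unsuccessful probes.

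Fix $y$ and the history. An unexposed agent has its prior law conditioned on avoiding at most $d/2$ variables. Each variable is used with prior probability $\pi/d$, so the conditioning event has probability at least $1/2$. A probe therefore succeeds with probability at most $2\pi/d$. There are at most $3Q/d$ exposures of the second kind, and each finds an active agent with probability at most $\pi$. Hence at most $5\pi Q/d$ active agents are exposed in expectation.

The signs of an active agent can be drawn at the moment of exposure, and nothing else depends on $y$. We thus obtain an algorithm that sees $y$ only by requesting samples from distributions $\nu_{y_e}$. For every $y$, it makes at most $5\pi Q/d$ requests in expectation.

**The term in $\delta$.** For uniform $y$, Hoeffding's inequality gives $\Pr[\operatorname{val}(y)>1/2]\le8^d\exp(-3d)=o(1)$. Fix one $y$ of value 1 and one of value at most $1/2$. By the chain rule, the two laws of the transcript have divergence at most $20\pi\theta^2Q/d$. The Bretagnolle–Huber inequality gives
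$$Q\ge\frac d{20\pi\theta^2}\ln\frac1{5\delta}.\tag2$$

**The quadratic term.** Call $y$ *planted* if $y_e=\chi_e(x)$ for a uniform $x$. For large $d$, the acceptance probabilities for planted and for uniform $y$ differ by at least $1-2.2\delta-o(1)>1/5$.

Let $\kappa=\zeta/2000$ and $k=\lfloor\kappa^2/\theta^2\rfloor$. By Pinsker's inequality, $\nu_{+1}^{\otimes k}$ and $\nu_{-1}^{\otimes k}$ are within total variation distance $2\kappa$. So there are distributions $\omega,\omega_{+1},\omega_{-1}$ with
$$\nu_{\pm1}^{\otimes k}=(1-2\kappa)\,\omega+2\kappa\,\omega_{\pm1}.$$
For each $e$, we can therefore generate the first $k$ samples exactly while reading $y_e$ only with probability $2\kappa$. If a further sample for $e$ is requested, we read $y_e$. The expected number of coordinates read is at most
$$2\kappa N+\frac{5\pi Q}{d(k+1)}\le\frac{\zeta d}{40}+\frac{5\pi\theta^2Q}{\kappa^2d}.$$

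Suppose the last term is at most $\zeta d/40$. Stop the simulation before it reads more than $\zeta d$ coordinates. By Markov's inequality, this changes each acceptance probability by at most $1/20$. By Lemma 3.5, the stopped simulation has the same law for planted and for uniform $y$. This contradicts the difference of $1/5$.

Hence $Q=\Omega(d^2/(\pi\theta^2))$. Combining this with (2) and $\pi\theta^2=O(\Delta^2/\varepsilon)$ proves the theorem. ∎

### 3.3 The Single Crossing Domain

Here a tester needs nearly $m^2$ agents, as the proof of Theorem 3.9 shows. Determining one preference takes at least $m-1$ comparisons, so most agents must be left almost unread. We view single crossing subprofiles as chains in a partial order and estimate the longest chain from few elements.

**Lemma 3.7.** *Let $\sqsubset$ be a strict partial order on $[M]$, $M\ge2$, such that $x\sqsubset y$ implies $x<y$. Suppose that reading an element reveals its relation to all elements read before. For $0<\eta\le1/2$, the length of a longest chain can be estimated within $\eta M$, with probability at least $1-1/M$, by reading $(\eta^{-1}\log M)^{O(\eta^{-1}\log(1/\eta))}$ elements.*

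*Proof.* Add a least element $0$ and a greatest element $M+1$. For $a\sqsubset b$, let
$$I(a,b)=\{x:a<x<b\},\qquad X(a,b)=\{x:a\sqsubset x\sqsubset b\},$$
and let $h(a,b)$ be the length of a longest chain in $X(a,b)$. Write $x\parallel s$ if neither $x\sqsubset s$ nor $s\sqsubset x$. In particular, $s\parallel s$.

Let $\tau=\eta/6$ and $\lambda=1/(1+\tau/2)$. Let $T=O(\eta^{-1}\log\frac1\eta)$ be least with $\lambda^T\le\eta/3$. For a large absolute constant $c_0$, set
$$\beta=\frac\eta{36T},\qquad D=\Big\lceil\frac{\ln M}\beta\Big\rceil,\qquad\gamma=\frac\beta D,\qquad r=\Big\lceil\frac{c_0\ln(TM)}{\gamma^2}\Big\rceil.$$

**The estimator.** We define estimates $E_t(a,b)\in[0,|I(a,b)|]$, with independent random choices for each $(t,a,b)$. The estimate is 0 if $t=0$ or $I(a,b)$ is empty. Otherwise write $I=I(a,b)$ and $X=X(a,b)$, and grow a binary tree from the root $(a,b)$. A node $(a',b')$ with interval $J=I(a',b')$ is treated as follows.

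1. If $|J|\le r/\beta$, the node is a leaf of value $h(a',b')$.
2. Otherwise draw a sample $R$ of $r$ uniform elements of $J$. For $s\in J$, let
$$\phi(s)=\max_W\big(|\{x\in X\cap W:x\parallel s\}|-\tau|W|\big),$$
where $W$ ranges over intervals with $s\in W\subseteq J$. Define $\hat\phi(s)$ in the same way, but replace the count by $|J|/r$ times the corresponding count in $R$. Call $s$ *central* if at most $(1-\beta)|J|$ elements of $J$ lie on each side of it. If some central $s\in R\cap X(a',b')$ has $\hat\phi(s)\le3\gamma|J|$, choose one as the *splitter* and create the children $(a',s)$ and $(s,b')$.
3. If there is no such $s$, the node is a *stuck* leaf. For a chain $z_1\sqsubset\dots\sqsubset z_k$ in $R\cap X(a',b')$, call the gap $I(z_i,z_{i+1})$ *short* if it has at most $\gamma|J|$ elements. The value of the leaf is the maximum, over these chains, of the sum of $E_{t-1}(z_i,z_{i+1})$ over short gaps.

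Let $V$ be the sum of the leaf values. Give each position in a leaf the score $(\text{value of the leaf})/|J|\in[0,1]$, and give splitters the score 0. Define $E_t(a,b)$ as $|I|$ times the average score of $r$ fresh uniform positions of $I$. We output $E_T(0,M+1)$.

**Cost.** Splitters are central, so internal nodes occupy at most $D$ levels. We evaluate only the paths to the sampled positions. The number of reads at level $t$ satisfies
$$q_t\le r\big((D+1)r+r/\beta+r^2q_{t-1}\big).$$
So $q_T\le r^{O(T)}$, which is the claimed bound.

**A good event.** For each $(a,b)$, fix a longest chain $C$ of $X(a,b)$. We require the following for all $(t,a,b)$ and all nodes that draw a sample.

- (G1) $|\hat\phi(s)-\phi(s)|\le\gamma|J|$ for all $s\in J$.
- (G2) $R$ meets the set of central $s\in X(a',b')$ with $\phi(s)\le2\gamma|J|$, provided this set has at least $\beta|J|$ elements.
- (G3) $R$ meets every run of at least $\beta\gamma|J|$ consecutive elements of $C\cap J$.
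- (G4) $|E_t(a,b)-V|\le\beta|I|$.

These follow from $TM^{O(1)}$ events, each of which fails with probability at most $2\exp(-\gamma^2r)$. So all hold with probability at least $1-1/M$. Assuming them, we prove by induction on $t$ that
$$h(a,b)-\lambda^t|X|-(2\tau+12t\beta)|I|\ \le\ E_t(a,b)\ \le\ h(a,b)+t\beta|I|.\tag3$$
At $t=T$ this gives the lemma, and at $t=0$ it is trivial. Chains in different leaves, and in different gaps of one chain, concatenate. So the induction hypothesis gives $V\le h(a,b)+(t-1)\beta|I|$, and (G4) gives the upper bound. It remains to prove the lower bound.

**Loss at splitters.** For the splitter $s$ of a node with interval $J$, let $W_s$ be the smallest interval containing $s$ and all $x\in C\cap J$ with $x\parallel s$.

Every $x\in C\cap W_s$ satisfies $x\parallel s$. Indeed, suppose $x\sqsubset s$. The left endpoint $u$ of $W_s$ is then in $C$ and has $u\parallel s$, although $u\sqsubseteq x\sqsubset s$. The case $s\sqsubset x$ is symmetric.

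By (G1), it follows that $|C\cap W_s|\le\tau|W_s|+4\gamma|J|$. Let $U=\bigcup_sW_s$. The covering fact gives
$$|C\cap U|\le2\tau|U|+4\gamma D|I|=2\tau|U|+4\beta|I|.\tag4$$

For a leaf $(a',b')$ with interval $J$, let $C_J=(C\cap J)\setminus U$. These sets partition $C\setminus U$. An element of $C_J$ is comparable with every splitter on its path, so $C_J\subseteq X(a',b')$. Each $W_s$ contains a point outside $J$, so $J\setminus U$ is an interval.

**Progress at stuck leaves.** At a stuck leaf, take the chain $z_1\sqsubset\dots\sqsubset z_k$ formed by $C_J\cap R$. Call a gap *useful* if it is short and contains some $s\in C_J$ with $\phi(s)>2\gamma|J|$. At most $7\beta|J|$ elements of $C_J$ lie outside useful gaps:

- At most $r\le\beta|J|$ are sampled.
- At most $(1/\gamma+2)\beta\gamma|J|\le3\beta|J|$ lie in long gaps or at the two ends, by (G3).
- At most $3\beta|J|$ have $\phi(s)\le2\gamma|J|$. Of these, at most $2\beta|J|$ are not central. Fewer than $\beta|J|$ are central, since otherwise (G1) and (G2) would give a splitter.

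Let $I'$ be the union of the useful gaps, and let $X'$ be the union of their sets $X(z_i,z_{i+1})$. Then $I'\subseteq J\setminus U$ and $X'\subseteq X\cap I'$.

Consider a useful gap $\Gamma$, an element $s$ that makes it useful, and an interval $W$ attaining $\phi(s)$. Every element of $X'\setminus\Gamma$ is comparable with $s$. So the number of elements of $(X\cap J)\setminus X'$ in $W$ is at least
$$\tau|W|+2\gamma|J|-|\Gamma|\ge\tau|W\cup\Gamma|.$$
The intervals $W\cup\Gamma$ cover $I'$. The covering fact gives $2|(X\cap J)\setminus X'|\ge\tau|I'|\ge\tau|X'|$, that is, $|X'|\le\lambda|X\cap J|$.

Apply the induction hypothesis to the useful gaps, and use nonnegativity for the other gaps. The value of the leaf is at least
$$|C_J|-7\beta|J|-\lambda^t|X\cap J|-2\tau|J\setminus U|-12(t-1)\beta|J|.$$
The same bound holds for a leaf from step 1, whose value is at least $|C_J|$. Summing over the leaves and using (4) and (G4) proves (3). ∎

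To use the lemma, we need to arrange the sampled agents in an order compatible with a long chain, without reading them. A single comparison cuts any single crossing list into a prefix and a suffix, and this is enough.

**Theorem 3.8.** *For the single crossing domain, Problem 1 has sample complexity*
$$O\Big(\Big(\frac{m^2\log\log m}{\Delta^5}+m\Big(\frac{\log m}\Delta\Big)^{O(\Delta^{-1}\log(2/\Delta))}\Big)\log\frac1\delta\Big).$$
*For fixed $\Delta$ and $\delta$, this is $O(m^2\log\log m)$.*

*Proof.* It suffices to achieve error $1/10$ and take the majority of $O(\log\frac1\delta)$ runs. Let $\eta=\Delta/20$. Draw $M=\lceil c_1m^2/\eta^2\rceil$ agents, for a large absolute constant $c_1$, and treat repeated draws as distinct members. Let $H$ be the length of a longest single crossing list among them. By uniform convergence, $H/M$ is within $\eta$ of $1-\operatorname{dist}(\mathcal P)$ with probability at least $0.99$.

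**A partition tree.** The root is the set of all $M$ members. To *expand* a node $S$, sort the preferences of $\Theta(\eta^{-2}\log M)$ random members of $S$. Suppose some pair of alternatives is ranked each way by at least a $2\eta$ fraction of them. Then ask every member of $S$ about this pair, and split $S$ by the answer. Otherwise $S$ is a leaf.

The full tree has fewer than $2M$ nodes. With probability at least $0.99$, all estimated fractions at all nodes have error less than $\eta$. In that case:

- Each child of $S$ has at most $(1-\eta)|S|$ members. We abort if we ever see a split that violates this.
- In a leaf $S$, the minority on every pair has fewer than $3\eta|S|$ members.

**The partial orders.** Choose $\lceil5/\eta\rceil$ random members as *anchors* and sort their preferences. For an anchor with preference $\rho$, order the leaves so that at every node the child agreeing with $\rho$ comes first. Inside a leaf, order the members by time of drawing. This lists the preferences as $\sigma_1,\dots,\sigma_M$. Define
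$$x\sqsubset y\iff x<y\ \text{ and }\ \operatorname{Inv}_\rho(\sigma_x)\subseteq\operatorname{Inv}_\rho(\sigma_y).$$
Run Lemma 3.7 for each anchor. Output 1 exactly when some estimate is at least $(p-\Delta/2)M$.

**Correctness.** Every chain is single crossing, so it has length at most $H$. We claim that some anchor has a chain of length at least $H-7\eta M$. We may assume $H>\eta M$.

Fix a longest single crossing list. With probability at least $0.99$, some anchor $\rho$ is among its first $\lceil\eta M\rceil$ members. Discard the fewer than $\eta M$ members before that anchor. The sets $\operatorname{Inv}_\rho$ of the others are nested.

In each leaf $S$, also discard the first and the last $\lceil3\eta|S|\rceil-1$ remaining members, in the order of the list. This discards at most $6\eta M$ members in all. The survivors in $S$ have identical preferences. Otherwise two of them would disagree on a pair, and each ranking of that pair would be held by at least $3\eta|S|$ members of $S$.

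Now take survivors at positions $x<y$ in different leaves. The pair asked at their lowest common ancestor lies in $\operatorname{Inv}_\rho(\sigma_y)\setminus\operatorname{Inv}_\rho(\sigma_x)$. The two sets are nested, so $x\sqsubset y$. The survivors therefore form a chain, which proves the claim.

The largest estimate thus lies in $[H-8\eta M,\,H+\eta M]$. After division by $M$, it is within $9\eta<\Delta/2$ of $1-\operatorname{dist}(\mathcal P)$. The total failure probability is at most $0.03+\lceil5/\eta\rceil/M\le1/10$.

**Cost.** We expand a node only when it is first needed. To read position $x$, we descend from the root, guided by the sizes of the children, and sort the member found. Over all anchors, the number of reads is at most
$$q=(\eta^{-1}\log M)^{O(\eta^{-1}\log(1/\eta))}.$$
The expanded nodes at depth $j$ are disjoint, and there are at most $q$ of them. All splits together therefore cost at most
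$$\sum_{j\ge0}M\min\{1,\,q(1-\eta)^j\}=O(M\eta^{-1}\log q)=O(\eta^{-5}m^2\log\log m).$$
The depth is $O(\eta^{-1}\log M)$, so we sort $O(q\eta^{-3}\log^2M)$ preferences. At $O(m\log m)$ comparisons each, this gives the second term of the bound. ∎

For the lower bound we use the following result of Valiant and Valiant [18]; see also [5, Theorem 1.1]. There are constants $0<\alpha_1<\alpha_2<1$ with this property. Let $f$ be an unknown distribution on $[N]$ at total variation distance $t(f)$ from uniform. Distinguishing $t(f)\le\alpha_1$ from $t(f)\ge\alpha_2$ with probability $4/5$ requires $\Omega(N/\log N)$ samples.

**Theorem 3.9.** *There are constants $0<\varepsilon<\varepsilon'<1/2$ for which every tester for the single crossing domain has sample complexity $\Omega(m^2/\log m)$.*

*Proof.* Let $k=\lfloor m/2\rfloor$ and $N=\binom k2$. Let $\rho_0,\dots,\rho_N$ be orders of $k$ items, each obtained from the previous one by an adjacent swap, with every pair swapped exactly once. Take two disjoint groups of $k$ alternatives. The preference $\langle i,j\rangle$ ranks the first group by $\rho_i$, then the second group by $\rho_j$, and then the leftover alternative, if any.

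For $i\in[N]$, *level $i$* consists of $\langle i,i-1\rangle$ and $\langle i-1,i\rangle$. Given $f$, let $\mu$ give these two preferences the masses $f(i)/2$ and $1/(2N)$.

Any choice of one preference per level is single crossing. The best choice has mass $\frac12\sum_i\max\{f(i),1/N\}=(1+t(f))/2$.

Conversely, a single crossing set cannot contain both preferences of level $i$ together with one from a lower level and one from a higher level. The two pairs swapped at step $i$ would show all four combinations of rankings, whereas a single crossing list allows at most three. So at most two levels are used twice, which adds mass at most $1/N$. Hence
$$\Big|\operatorname{dist}(\mu)-\frac{1-t(f)}2\Big|\le\frac1N.$$

Choose $(1-\alpha_2)/2<\varepsilon<\varepsilon'<(1-\alpha_1)/2$. Run the tester on $n$ independent draws from $\mu$, generating each preference when its agent is first questioned. This uses at most one sample of $f$ per questioned agent. For large $m$ and $n$, it distinguishes the two cases for $t(f)$ with probability at least $0.6$. A constant number of repetitions raises this to $4/5$. So the tester must question $\Omega(N/\log N)$ agents. ∎

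### 3.4 Testing against a Random Profile

Theorem 3.1 of [9] distinguishes a single peaked profile with $\varepsilon n$ random outliers from a uniformly random profile, using $O(p^{-2}\log\frac1\delta)$ comparisons. With enough alternatives, the counts in Section 2.1 give a nearly quadratic saving, even for arbitrary outliers.

**Proposition 3.10.** *Let $s=\lceil3/p\rceil$ and let $k$ be least with $k!\ge5s^24^k$. If $m\ge k$ and $n$ is sufficiently large, then $O(\frac1p\log\frac2p\log\frac1\delta)$ comparisons distinguish a profile within distance $\varepsilon$ of the single peaked domain from a uniformly random profile, with error at most $\delta$.*

*Proof.* In one round, draw $2s$ agents and sort their preferences on $k$ fixed alternatives. The round succeeds if two of these restrictions are single peaked on a common axis. It costs $O(sk\log k)=O(\frac1p\log\frac2p)$ comparisons. Output the majority of $O(\log\frac1\delta)$ rounds.

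For a close profile, both halves of a round contain an inlier with probability at least $1-2e^{-3}>0.9$. For a random profile and large $n$, all agents drawn are distinct except with probability $\delta/2$. Given this, the rounds are independent, and each succeeds with probability at most $\binom{2s}24^{k-1}/k!\le0.1$. Hoeffding's inequality finishes both cases. ∎

## 4 Discussion

With arbitrary outliers, testing either domain takes about $m^2$ comparisons, for different reasons. In the single peaked domain, $O(m)$ agents suffice for fixed parameters, but the relevant part of each preference can be expensive to find. In the single crossing domain, nearly $m^2$ agents are needed, but the average agent answers very few questions.

Three questions remain. Theorem 3.6 does not cover gaps that are large compared with $\varepsilon$, such as $\varepsilon=0$, where fewer comparisons may suffice. For the single crossing domain, a factor $\log m\log\log m$ separates our bounds, and the second term of Theorem 3.8 is not polynomial in $1/\Delta$. Finally, Algorithm 1 keeps a weight for every axis, and we have not determined which gaps can be tested in polynomial time.
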